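# Stochastic approximation with line search slopes: the oracle complexity has three phases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the number of oracle calls needed to locate the minimizer of a badly conditioned, possibly nonconvex function of $n$ variables that satisfies the restricted secant inequality with constant $\mu$. A call returns either a gradient with fresh light-tailed noise of level $\sigma$, or one exact directional derivative, the slope on which a line search relies. For target distance $\rho$ and $S=\sigma/(\mu\rho)$, the answer is $\min\{n^2,\ n+nS^{2/3}+S^2\}$. Thus a third phase lies between the deterministic phase and the stochastic approximation (SA) phase. The upper bound is attained by a variable metric method and has a counterpart for all convex functions. The lower bound applies to every randomized method. It uses nonconvex functions whose gradients are polynomially bounded but have no prescribed Lipschitz constant. We also determine the complexity without directional derivatives when the bound on the total noise variance is at least $\sqrt n$ times the bound on the variance in one direction.

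**Key words.** stochastic approximation, noisy gradient, line search, variable metric, cutting plane method, oracle complexity

**AMS subject classification.** 90C15, 62L20, 90C60, 65K05

## 1 Introduction

We study the cost of solving

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and its gradient $g$ is observed in the form

$$G(x)=g(x)+\varepsilon(x). \tag{2}$$

The noise has mean zero and total variance at most $\sigma^2$, and its law may depend on $x$. A minimizer $x^*$ lies within distance $R$ of the starting point.

The SA method of Robbins and Monro [17] uses the noisy observations efficiently in the long run, but poor conditioning makes it slow. Krejić, Lužanin and Stojkovska [7] therefore precede it by a line search phase. Krejić, Lužanin, Ovcin and Stojkovska [6] admit general descent directions in order to benefit from quasi-Newton steps, and prove almost sure convergence without convexity. Their work raises a quantitative question. If variable metrics, line search information and SA steps are combined in the best possible way, how fast is the result? The two-phase design suggests that the cost should be a deterministic term plus an SA term.

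The available bounds do not answer this. For convex functions and accuracy $\beta$, the SA term is $\sigma^2R^2/\beta^2$. Lan's method [8] attains it, but its other term is a power of the Lipschitz constant of $g$. Cutting plane methods depend only logarithmically on the conditioning. With sample averages they need about $n+n\sigma^2R^2/\beta^2$ calls; see [12], and [4] for an ellipsoid version. Marsden, O'Carroll, Sidford and Zhang [12] remove the extra factor $n$ for isotropic noise and ask whether it can always be removed. Finally, if directional derivatives are exact, one can ignore (2) and use about $n^2$ of them.

We answer the question for functions that satisfy

$$(x-x^*)^Tg(x)\ge\mu\|x-x^*\|^2,$$

which is a quantitative form of the classical SA condition recalled in [6]. Line search information is modelled by calls that return one exact slope $v^Tg(x)$. Suppose that the noise is light-tailed, for instance bounded or Gaussian, and that the bound on $\|g\|$ is at least a fixed power of $n$ times $\mu R$. Then, up to logarithmic factors, reaching a distance $\rho\le R/400$ takes

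$$\min\{n^2,\ n+nS^{2/3}+S^2\},\qquad S=\frac{\sigma}{\mu\rho}, \tag{3}$$

calls in the worst case. Up to such factors again, the best accuracy after $T\lesssim n^2$ calls passes through three phases.

1. The noise level $\sigma/\mu$ is reached after about $n$ calls.
2. For $n\lesssim T\lesssim n^{3/2}$ the error is $(\sigma/\mu)(n/T)^{3/2}$.
3. For $n^{3/2}\lesssim T\lesssim n^2$ the error is the SA rate $\sigma/(\mu\sqrt T)$.

Hence, in this model, no choice of directions or switching point makes the deterministic and SA costs add. The corresponding upper bound holds for all convex functions, with $S=\sigma R/\beta$. When $S^2=n$, for example, it gives $n^{4/3}$ calls, whereas the bounds above that are free of the conditioning give $n^2$.

Several ingredients come from earlier work. Our method combines the center of gravity method [9, 16] with exponential weights, whose relation to gradient descent is described in [5]. The observation that a noisy cut needs to be accurate only in the direction of $x^*$ is from [12]. Our gradient estimator measures slopes in the span of noisy observations, an idea related to [11], and gains a square root by deflation, as the trace estimator of [14] does. The lower bound hides a chain of subproblems behind an $\ell_\infty$ barrier, as in the memory lower bound of [13]. What is added here is an estimator with error about $\sigma/m$ in every fixed direction after $O(m)$ calls, a way to use it inside SA, and a hard family that yields the same exponent $2/3$.

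Section 2 gives the assumptions and Section 3 the algorithm. Upper bounds are proved in Section 4. Section 5 contains the lower bounds, the main result (Theorem 5.4), and a discussion of its limits.

## 2 Noisy gradients and line search slopes

We take $x_0=0$, assume $\|x^*\|\le R$, and write

$$\Delta(x)=(x-x^*)^Tg(x).$$

A *gradient call* returns (2). A *slope call* returns $v^Tg(x)$ for a chosen point $x$ and unit vector $v$. Only calls are counted, and the constants in the following assumptions are known.

**A1** $\Delta(x)\ge0$ for all $x$.

**A2** Each gradient call draws fresh noise whose law depends only on $x$, and

$$E\varepsilon=0,\qquad E\|\varepsilon\|^2\le\sigma^2,\qquad E(v^T\varepsilon)^2\le\tau^2\|v\|^2\ \text{ for all } v.$$

**A3** $\|g(x)\|\le\Gamma$ whenever $\|x-x^*\|\le3R$.

**A4** $\Delta(x)\ge\mu\|x-x^*\|^2$ for all $x$, where $\mu>0$.

**A5** $E\exp(\|\varepsilon\|^2/\sigma^2)\le e$.

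A convex function satisfies A1, because $\Delta(x)\ge f(x)-f(x^*)$. Assumption A4 is the restricted secant inequality [18]; it implies A1 but not convexity. We suppose $\sigma/\sqrt n\le\tau\le\sigma$. The choice $\tau=\sigma$ places no restriction on the shape of the noise. By A2, a sample cannot be reused at a second point.

The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log n$ and of $\log(2+(\Gamma+\sigma)R/\beta)$ or $\log(2+(\Gamma+\sigma)/(\mu\rho))$, according to the accuracy measure.

We need two known facts.

**Lemma 2.1** (a) [10, Lemmas 5.4, 5.5, 5.7] *Let $Y$ be a real log-concave random variable with mean zero and variance $s^2>0$. Then $P(Y\ge0)\ge1/e$, the density of $Y$ is at most $1/s$, and $P(|Y|>ts)\le e^{1-t}$.*

(b) [2] *A density proportional to $\exp(-\|u\|^2/(2v)-U(u))$, with $U$ convex and possibly infinite, has covariance at most $vI$.*

The tail bound in (a) gives $E|Y|^j\le e\,j!\,s^j$. The other two bounds give $P(Y\ge s/(2e))\ge1/(2e)$. Writing $Y_+=\max\{Y,0\}$, we obtain

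$$\log Ee^{Y}\le 2es^2\ \text{ if } s\le\tfrac12,\qquad \log Ee^{-Y_+}\le-0.03\ \text{ if } s\ge1. \tag{4}$$

Applying (b) to all exponential tilts of the density gives

$$\log E\exp\big(z^T(u-Eu)\big)\le v\|z\|^2/2. \tag{5}$$

## 3 The algorithm with cuts and SA steps

The method keeps a convex function $V_k$ and the probability density $\pi_k\propto e^{-V_k}$ on the ball $\Omega=\{\|u\|\le2R\}$. The iterate $x_k$ is the mean of $\pi_k$. The covariance $\Sigma_k$ of $\pi_k$ defines the norm $\|z\|_k=(z^T\Sigma_kz)^{1/2}$.

When the gradient is small in this norm, the method takes an SA step with one sample. When it is large, the method changes the metric by a cut. A cut uses an estimate $\hat G$, computed from fresh calls at $x$, such that

$$E\big(v^T(\hat G-g(x))\big)^2\le\Big(\frac{\gamma}{300R}\Big)^2\|v\|^2\quad\text{for all } v. \tag{6}$$

**Algorithm CSA**

Input parameters: $\beta>0$ and $\gamma\ge\max\{\beta,\,4\sigma R/\sqrt n\}$. Put

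$$\eta=\frac{\beta}{175\gamma^2},\qquad X=3\cdot10^4\,\frac{\gamma^2}{\beta^2}\Big(\frac{\Gamma R}{\gamma}+\sqrt n\Big),\qquad D=2n\log(2nX),$$

$K_1=\lceil D/(\eta\beta)\rceil$ and $K_2=\lceil2400D\rceil$. Let $p$ be the least odd integer with $2^p\ge8(K_1+K_2)$. Set $V_0(u)=n\|u\|^2/(2R^2)$ and $k=0$.

**Step 1** Make $p$ gradient calls at $x_k$. Let $t_k$ be the median of the $\|\cdot\|_k$ norms of the replies.

**Step 2** Choose a function $\ell_k$.

- **Step 2.1 (SA step)** If $t_k\le3\gamma$, draw a new $G_k=G(x_k)$ and set $\ell_k(u)=\eta\,G_k^T(u-x_k)$.
- **Step 2.2 (cut)** Otherwise compute $\hat G_k$ satisfying (6) at $x_k$ and set $\ell_k(u)=\big(\hat G_k^T(u-x_k)\big)_+/\gamma$.

**Step 3** Set $V_{k+1}=V_k+\ell_k$.

**Step 4** If $K_1$ SA steps have been taken, return the average $\bar x$ of the points at which they were taken. If $K_2$ cuts have been made, return $x_0$. Otherwise increase $k$ and go to Step 1.

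In Step 2.1 we have $x_{k+1}=x_k-\eta H_kG_k$, where $H_k$ is an average of covariance matrices of tilts of $\pi_k$. This is a descent direction step in the sense of [6]. Unlike there, the two kinds of steps may alternate.

The mean of sufficiently many gradient calls satisfies (6). Slopes allow a cheaper estimate.

**Procedure SLOPE**$(x,m)$

1. For $i=1,\dots,m$, make two gradient calls $G_i,G_i'$ at $x$ and set $\zeta_i=G_i-G_i'$.
2. Let $P_i$ be the orthogonal projector onto the span of $\zeta_1,\dots,\zeta_i$, with $P_0=0$. Find all vectors $P_ig(x)$ by at most $m$ slope calls along the Gram–Schmidt basis.
3. Return $\hat G=\frac1m\sum_{i=1}^m\big[P_{i-1}g(x)+(I-P_{i-1})G_i\big]$.

## 4 Convergence results

We first show that the directional error of SLOPE decreases like $1/m$, while that of a sample mean decreases like $1/\sqrt m$.

**Theorem 4.1** *Let A2 and A5 hold. For every fixed $v$, the output of SLOPE satisfies*

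$$E\big(v^T(\hat G-g(x))\big)^2\le\frac{2\sigma^2(1+\log 2m)}{m^2}\,\|v\|^2 .$$

*Proof.* Let $\varepsilon_i$ be the noise in $G_i$ and put $v_i=(I-P_i)v$. Then

$$v^T(\hat G-g(x))=\frac1m\sum_{i=1}^m v_{i-1}^T\varepsilon_i .$$

The terms are martingale differences, and $\zeta_i$ is the difference of two independent copies of the noise. So the second moment equals $(2m^2)^{-1}\sum_iE(v_{i-1}^T\zeta_i)^2$.

The vector $v_i$ is obtained from $v_{i-1}$ by removing its component along $(I-P_{i-1})\zeta_i$. Hence

$$(v_{i-1}^T\zeta_i)^2=\|(I-P_{i-1})\zeta_i\|^2\big(\|v_{i-1}\|^2-\|v_i\|^2\big).$$

Summing gives $\sum_i(v_{i-1}^T\zeta_i)^2\le\|v\|^2\max_i\|\zeta_i\|^2$. By A5 and Jensen's inequality, the largest squared norm among the $2m$ noise vectors has expectation at most $\sigma^2(1+\log2m)$. Thus $E\max_i\|\zeta_i\|^2\le4\sigma^2(1+\log2m)$, and the claim follows. ∎

The next theorem is useful because $\gamma$ may be much larger than $\beta$. The cuts can be far less accurate than the final answer.

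**Theorem 4.2** *Let A1–A3 and (6) hold. With probability at least $3/4$, Algorithm CSA takes $K_1$ SA steps, and the average of $\Delta(x_k)$ over these steps is at most $24\beta$.*

*Proof.* Write $g_k=g(x_k)$. Lemma 2.1(b) gives $\Sigma_k\preceq(R^2/n)I$, so $P(\|\varepsilon\|_k>\gamma)\le1/16$. Call the test in Step 1 *correct* if $|t_k-\|g_k\|_k|\le\gamma$. A test is incorrect with probability at most $2^p16^{-p/2}=2^{-p}$. Therefore all tests are correct with probability at least $7/8$.

Let $K$ be the number of iterations completed before termination or the first incorrect test. Put $\Psi_k=-\log\pi_k(x^*)$. Then

$$\Psi_{k+1}-\Psi_k=\ell_k(x^*)+\log\int e^{-\ell_k}\,d\pi_k. \tag{7}$$

We estimate the expectation of (7) conditionally on the past and on the test samples, when the test is correct. Linear images of $\pi_k$ are log-concave, so (4) applies to them.

In an SA step, $\|g_k\|_k\le4\gamma$, and hence $2\eta\|g_k\|_k\le1/2$. We separate $g_k$ from the noise $\varepsilon_k$ by the Cauchy–Schwarz inequality, and use (4) for the first factor and (5) for the second:

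$$\log\int e^{-\ell_k}d\pi_k\le64e\,\eta^2\gamma^2+\eta^2\|\varepsilon_k\|^2R^2/n .$$

The expectation of the right side is at most $175\eta^2\gamma^2=\eta\beta$. Also $E\ell_k(x^*)=-\eta\Delta(x_k)$. So (7) has expectation at most $-\eta\Delta(x_k)+\eta\beta$.

In a cut, $\|g_k\|_k\ge2\gamma$. By A1, (6) and $\|x^*-x_k\|\le3R$,

$$E\ell_k(x^*)\le E\big|(\hat G_k-g_k)^T(x^*-x_k)\big|/\gamma\le1/100 .$$

Since $\operatorname{tr}\Sigma_k\le R^2$, condition (6) also gives $E\|\hat G_k-g_k\|_k^2\le(\gamma/300)^2$. Thus $\|\hat G_k\|_k\ge\gamma$ with probability at least $0.99$. On this event the last term of (7) is at most $-0.03$ by (4), and it is never positive. So (7) has expectation at most $-1/100$.

Define the nonnegative variable

$$U=\eta\sum_{k<K,\ \text{SA step}}\Delta(x_k)+\frac1{100}\,\#\{k<K:\text{cut}\}.$$

Summing the two estimates yields

$$EU\le E(\Psi_0-\Psi_K)+\eta\beta K_1\le E(\Psi_0-\Psi_K)+2D. \tag{8}$$

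Let $L$ be $2n/R$ plus the sum of the Lipschitz constants of $\ell_0,\dots,\ell_{K-1}$. The ball of radius $1/L$ about $x^*$ lies in $\Omega$, and $V_K\le V_K(x^*)+1$ on it. With $\kappa_n$ the volume of the unit ball,

$$\Psi_K\ge-1+\log(\kappa_nL^{-n}),\qquad \Psi_0\le n/2+\log(\kappa_n(2R)^n).$$

Hence $\Psi_0-\Psi_K\le n\log(10RL)$. From A2, A3 and (6),

$$R\,EL\le2n+(K_1+K_2)(\Gamma R/\gamma+\sqrt n).$$

As $K_1+K_2\le2600D\gamma^2/\beta^2$, this gives $10R\,EL\le DX$. By Jensen's inequality, $E(\Psi_0-\Psi_K)\le n\log(DX)\le D$.

Now (8) gives $EU\le3D$. With probability at least $3/4$, all tests are correct and $U<24D$. In that case fewer than $K_2$ cuts are made, and the average of $\Delta$ over the $K_1$ SA steps is at most $24D/(\eta K_1)\le24\beta$. ∎

It remains to choose $\gamma$.

**Theorem 4.3** *Let A1–A3 hold and put $S=\sigma R/\beta$, $s=\tau R/\beta$. The conclusion of Theorem 4.2 can be reached with*

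(a) *$\tilde O(n+ns+S^2)$ gradient calls;*

(b) *$\tilde O(n+nS^{2/3}+S^2)$ gradient and slope calls, if A5 holds;*

(c) *$\tilde O(n^2)$ slope calls.*

*If $f$ is convex, then in each case $f(\bar x)-f(x^*)\le24\beta$ with probability at least $3/4$.*

*Proof.* If one estimate (6) costs $m$ calls, the algorithm makes $\tilde O(n\gamma^2/\beta^2+nm)$ calls. Take

$$\gamma^2=\beta^2\max\{1,\ 16S^2/n,\ \Lambda\}.$$

For (a), let $\Lambda=s$. A sample mean satisfies (6) with $m=O(1+\tau^2R^2/\gamma^2)=O(1+s)$.

For (b), let $\Lambda=S^{2/3}$. By Theorem 4.1, SLOPE satisfies (6) with $m=\tilde O(1+\sigma R/\gamma)=\tilde O(1+S^{2/3})$.

For (c), compute each gradient from $n$ slopes and use (a) with zero noise.

The last statement follows from $f(x)-f(x^*)\le\Delta(x)$ and convexity. ∎

**Theorem 4.4** *Let A2–A4 hold, let $0<\rho<R$, and now put $S=\sigma/(\mu\rho)$, $s=\tau/(\mu\rho)$. A point within distance $\rho$ of $x^*$ can be found with probability at least $3/4$ using the number of calls in (a), in (c) or, under A5, in (b).*

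*Proof.* Suppose that a point within distance $R'\in(\rho,R]$ of $x^*$ is known. Run the algorithm from this point with radius $R'$ and $\beta=\mu R'^2/864$. By A4 and Theorem 4.2, $\|\bar x-x^*\|\le R'/6$ with probability at least $3/4$.

Repeat this $J$ times and select an output that lies within $R'/3$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-e^{-J/8}$ such an output exists and every such output is within $R'/2$ of $x^*$. We need $\lceil\log_2(R/\rho)\rceil$ such stages, so a logarithmic $J$ suffices. In every stage $\sigma R'/\beta\le864S$ and $\tau R'/\beta\le864s$. ∎

**Remark.** The slopes in (b) need not be exact. Errors of size $\nu$ change the output of SLOPE by at most $\nu\sqrt m$ in norm. So (b) tolerates $\nu$ of order $\beta/R$, or $\mu\rho$ in Theorem 4.4, up to logarithmic factors. If $g$ is $L$-Lipschitz and function values have error at most $M$, a forward difference gives $\nu=2\sqrt{ML}$. The same quantity $\sqrt{ML}$ appears in the switching threshold of [6].

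## 5 Lower bounds

In this section $n$ exceeds an absolute constant, and $c$ denotes positive absolute constants. We make the oracle stronger. A *query* $(x,v)$ returns $G(x)$, the slope $v^Tg(x)$, and $f(x)$ plus independent Gaussian noise of any fixed positive variance.

Until Section 5.4 we normalize $\mu=1/400$ and $\rho=1/100$. A function is *admissible* if it is $C^\infty$, satisfies A4, and

$$\|x^*\|\le4,\qquad\|g(x)\|\le n^{21}(1+\|x-x^*\|).$$

A randomized method *fails* if, for some admissible function, its output is within $\rho$ of $x^*$ with probability less than $3/4$.

### 5.1 Smoothing

Our random functions have the form $f^0(x)=\Phi(y(x)+o)$. The components of $y$ are smooth functions, called *atoms*. The function $\Phi$ is continuous and piecewise linear with finitely many pieces. The entries of $o$ are independent and uniform on $[-1/200,1/200]$.

For $h\le1/200$, define $f^h$ by replacing $\Phi$ with its convolution with a symmetric smooth density supported in the cube of half-width $h$. Then $f^h$ is $C^\infty$. Its gradient at $x$ is an average of gradients of pieces that are active after each atom has been shifted by at most $0.01$. We call these pieces *nearly active*. It suffices to check A4 and the gradient bound for them.

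A *branch* is a list of $T$ pieces. In the corresponding *branch run*, query $i$ is answered using piece $i$, whether or not it is active. The true run on $f^0$ coincides with one of the finitely many branch runs.

**Lemma 5.1** *For any method with $T$ queries, the runs on $f^0$ and $f^h$ coincide with probability tending to one as $h\to0$.*

*Proof.* In a branch run, $o$ affects only the function values, and these carry nondegenerate Gaussian noise. Condition on the atoms, the gradient noise, the random seed of the method and the observed values. The queries are then fixed, while $o$ still has a density. So almost surely no query, in any branch, puts $y(x)+o$ on a hyperplane where two pieces agree. For sufficiently small $h$, the functions $f^h$ and $f^0$ then agree near all the queries. ∎

To prove failure, it is therefore enough to show that $f^h$ is admissible for all $h$ on an event of probability $1-o(1)$, and that the method succeeds on $f^0$ with probability at most $1/2$.

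### 5.2 The intermediate term

In the following construction the coordinates of $x^*$ can be discovered only one at a time. Each discovery requires an approximate solution of about $n$ linear equations with an unknown matrix. After $q$ discoveries the method must have learned about $nq$ bits of this matrix. Noise with $\sigma^2$ of order $q^3$, up to logarithms, prevents it from learning them quickly.

**Theorem 5.2** (a) *Every method with $T\le\lfloor n/4\rfloor$ queries fails, even if $\varepsilon=0$.*

(b) *Let $1\le q\le n/4$ be an integer, $\lambda=25\log n$ and $\tau_0=5\cdot10^4\lambda q$. Let $\varepsilon$ have independent $N(0,\tau_0^2)$ entries in its first $2q$ coordinates and zeros elsewhere. Then every method with $T\le nq/(100\log n)$ queries fails.*

*Proof.* Write $x=(a,b)\in\mathbb R^{2q}\times\mathbb R^{n-2q}$ and put

$$\theta=(2q)^{-1/2},\qquad\delta=n^{-10},\qquad\omega=32000\,\lambda/\theta .$$

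Let $a^*$ be uniform on $[-\theta,\theta]^{2q}$. Independently, let $W$ have $n-2q$ independent rows $w_j\sim N(0,\omega^2I_{2q})$. Set $x^*=(a^*,Wa^*/n^2)$. With probability $1-o(1)$ we have $\|W\|_F\le n^2$, and then $\|x^*\|\le2$.

Let $r_t=\sum_{i\le t}(a_i-a_i^*)^2$. The atoms are

$$y_j^\pm=\pm(n^2b_j-w_j^Ta)-1,\qquad B=\lambda(\|x\|^2-5),$$

$$u_t=\log(1+r_t/\delta^2)\quad(1\le t\le2q),\qquad u_{2q+1}=\|x-x^*\|^2,$$

$$z_t=r_t/\delta^2-2\lambda t\quad(0\le t\le2q).$$

With $Q=\max\{B,\max_{j,\pm}y_j^\pm\}$, and with the shifts $o$ suppressed, define

$$f^0=\min_{0\le t\le2q}\big[z_t+\max\{Q,u_{t+1}\}\big]. \tag{9}$$

A piece consists of a *level* $t$ and one atom of the inner maximum. There are at most $2n^2$ pieces.

**Admissibility.** Assume $\|W\|_F\le n^2$. For all $t$ we have $0\le u_t\le\lambda\max\{1,\|x\|^2/9\}$. If $\|x\|\ge3$, then $B\ge4\lambda\|x\|^2/9\ge u_t+3\lambda$. So the inner maxima in (9) differ from each other by at most $\lambda$. Comparing a nearly active level $t$ with level $0$ and with level $t+1$ gives

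$$r_t\le n^{-18},\qquad\text{and}\qquad r_{t+1}\ge\delta^2\ \text{ if }t<2q. \tag{10}$$

We now evaluate $(x-x^*)^T\nabla$ on the two atoms of a nearly active piece.

- The atom $z_t$ contributes $2r_t/\delta^2\ge0$.
- An atom $y_j^\pm$ or $B$ is convex. It is at most $-1$ at $x^*$ and at least $B(x)_+-0.02$ at $x$. It contributes at least $0.98+B(x)_+\ge\|x-x^*\|^2/26$.
- An atom $u_{t+1}$ with $t<2q$ can be nearly active only if $\|x\|\le3$. By (10) it contributes $2r_{t+1}/(\delta^2+r_{t+1})\ge1\ge\|x-x^*\|^2/25$.
- The atom $u_{2q+1}$ contributes $2\|x-x^*\|^2$.

Thus A4 holds. The gradient bound follows directly from the formulas for the atoms.

**The coordinates are found in order.** We define an auxiliary run with a counter $t$, initially $0$. The coordinates $a_1^*,\dots,a_t^*$ are called *released*. If a query satisfies

$$\|x\|\le3,\qquad Q(x)\le\lambda+1,\qquad r_t\le n^{-18}, \tag{11}$$

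we release $a_{t+1}^*$, answer from levels $0,\dots,t$, and increase $t$. Any other query is answered from levels $0,\dots,t$ with $a^*_{t+1}$ replaced by $0$. The run stops once $q+1$ coordinates have been released. In this run, the unreleased coordinates remain independent and uniform given $W$ and the past.

Call a query a *guess* if $|a_{t+1}-a^*_{t+1}|\le n^{-9}$ for the current value of $t$. Since $T\le n^2$, a guess occurs with probability at most $Tn^{-9}/\theta=o(1)$. If a query is not a guess, then by (10) no level above $t$ is active. If it also violates (11), then either $u_{t+1}$ is dominated by $Q$ or level $t$ is beaten by level $0$, whatever $a^*_{t+1}$ is. So, in the absence of guesses, the auxiliary run agrees with the true run until it stops.

Suppose that at most $q$ coordinates are released. The output is then independent of the last $q$ coordinates of $a^*$. A ball of radius $\rho$ in $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}\rho^q$. Dividing by $(2\theta)^q$ shows that the probability of success in this case is at most $(3\rho)^q\le0.03$. Each query releases at most one coordinate, so the choice $q=\lfloor n/4\rfloor$ proves (a).

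For (b), we must show that $q+1$ releases are unlikely. Let $(a^{(t)},b^{(t)})$ be the query that releases $a_t^*$, and put $d_t=|a_t^{(t)}-a_t^*|$. Set $d_t=\theta$ if there is no such query. Given the past, $E(\theta/d_t)^{1/2}\le2$. By Markov's inequality,

$$d_1\cdots d_q\ge(\theta/1600)^q \tag{12}$$

except with probability at most $(2/40)^q\le0.05$.

Let $\tilde a^{(t)}$ be $a^{(t)}$ with its first $t-1$ coordinates replaced by those of $a^*$. By (11), this changes it by at most $n^{-9}$. For $t=1,\dots,q$, let row $t$ of a matrix $A$ be $\tilde a^{(t)}-\tilde a^{(q+1)}$, and let entry $t$ of a vector $c_j$ be $n^2(b_j^{(t)}-b_j^{(q+1)})$. The first $q$ columns of $A$ form a triangular matrix with diagonal entries $\pm d_t$. From (11), (12), the Cauchy–Binet formula and $\|W\|_F\le n^2$ we get

$$\begin{gathered}\text{all rows of }A\text{ have norm at most }8,\qquad \det(AA^T)^{1/2}\ge(\theta/1600)^q,\\ \|Aw_j-c_j\|_\infty\le3\lambda\quad\text{for all }j.\end{gathered} \tag{13}$$

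**Such queries are too expensive.** Condition on $a^*$, $o$, the random seed and the noise in the function values. Fix a branch that uses only levels $0,\dots,q$, and fix the positions of the $q+1$ releasing queries. There are at most $(4n^2)^T$ choices. We bound the probability of (13) in this branch run.

A reply from a piece containing $y_j^\pm$ reveals at most two linear functionals of $w_j$, namely the value and the slope, and one observation $w_j+N(0,\tau_0^2I)$. Other replies reveal nothing about $W$. Let $n_j$ be the number of replies that involve $w_j$.

Given all replies, $A$ and the $c_j$ are fixed and the rows $w_j$ are independent Gaussian vectors. The covariance of $w_j$ is $\omega_j^2\Pi_j$, where $\omega_j^{-2}=\omega^{-2}+n_j\tau_0^{-2}$ and $\Pi_j$ is an orthogonal projector of corank at most $2n_j$.

At least $n/4$ rows have $n_j\le4T/n\le q/\lambda$. Fix one of them, and suppose that $A$ has the first two properties in (13). Since $\tau_0^2\ge q\omega^2$, we have $\omega_j^2\ge\omega^2/2$.

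Let $\zeta\sim N(0,\omega_j^2(I-\Pi_j))$ be independent of $w_j$. It has at most $2q/\lambda$ nonzero coordinates in a suitable orthonormal basis. Each of them has absolute value at most $\lambda\theta/8$ with probability at least $c/q\ge n^{-2}$. Therefore

$$P(\|\zeta\|\le\lambda/8)\ge n^{-4q/\lambda}\ge2^{-q}.$$

The vector $w_j+\zeta$ has covariance $\omega_j^2I$. Bounding the density of its image under $A$, we find

$$P\big(\|A(w_j+\zeta)-c_j\|_\infty\le4\lambda\big)\le\Big(\frac{8\lambda\cdot1600}{\sqrt\pi\,\omega\theta}\Big)^q\le4^{-q}.$$

If $\|\zeta\|\le\lambda/8$, then $\|A\zeta\|_\infty\le\lambda$. By independence, the last two displays give $P(\|Aw_j-c_j\|_\infty\le3\lambda)\le2^{-q}$.

Hence (13) has probability at most $2^{-nq/4}$ in a fixed branch run. In the true run it has probability at most $(4n^2)^T2^{-nq/4}=o(1)$. The total probability of success is at most $0.03+0.05+o(1)$. ∎

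### 5.3 The SA term

The classical lower bound for SA does not apply here, because a quadratic with known Hessian is identified by $n$ exact slopes. We use instead a maximum of random linear functions, in the tradition of [15]. No novelty is claimed for the occurrence of a quadratic barrier as such.

**Theorem 5.3** *Let $\varepsilon\sim N(0,\sigma^2I/(4n))$. Every method with $T\le c\min\{\sigma^2,n^2/\log n\}$ queries fails.*

*Proof.* Let $q=\lfloor n/16\rfloor$, and let $W$ have $q$ independent rows $w_j\sim N(0,I_n)$. With probability $1-o(1)$, all its singular values lie in $[\sqrt n/2,2\sqrt n]$, see [3]. Put

$$x^*=2\sqrt{n/q}\;W^T(WW^T)^{-1}\mathbf 1,\qquad \bar w=(qn)^{-1/2}\sum_jw_j .$$

On this event $\|x^*\|\le4$, $\|\bar w\|\le2$ and $\bar w^Tx^*=2$. Let $f^0$ be the maximum of the shifted atoms

$$y_j=1-\sqrt{q/n}\;w_j^Tx,\qquad B=\|x\|^2-25,\qquad u=\|x-x^*\|^2/400 .$$

The atoms other than $u$ are convex and at most $-1$ at $x^*$. So every nearly active atom has derivative at least $u(x)$ along $x-x^*$, and admissibility follows.

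Consider the run in which $u$ is omitted. It agrees with the true run up to the first query with $\|x\|\le6$ and exact value at most $0.3$. Let $Z$ be that query. If there is none, let $Z$ be the output if its norm is at most $6$, and $0$ otherwise. On the event above, success in the true run implies $\bar w^TZ\ge1/2$.

Let $\mathcal T$ consist of $o$, the random seed, the noise in the function values, and the active atom and reply for every query of the run without $u$. Then $Z$ is a function of $\mathcal T$.

Given $\mathcal T$, the law of $W$ is the Gaussian posterior of the corresponding branch run, conditioned on the event that no atom exceeds the observed values. Denote the Gaussian posterior mean by $M$, and the posterior probability of this event by $\alpha$. The event is a product of convex sets, one for each row. So the rows are independent given $\mathcal T$, and by Lemma 2.1(b) each has covariance at most $I$.

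Let $\hat W=E[W\mid\mathcal T]$, with rows $\hat w_j$. Conditional independence gives $E\,\hat w_i^T\hat w_j=E\,w_i^Tw_j=0$ for $i\ne j$. Hence

$$P(\bar w^TZ\ge1/2)\le4E(\bar w^TZ)^2\le144\Big(\frac{E\|\hat W\|_F^2}{qn}+\frac1n\Big). \tag{14}$$

To bound $\hat W$, first fix a branch. It supplies $n_j$ noisy observations of $w_j$, each with variance $\sigma^2/(4q)$ per coordinate. They do not depend on the queries, so we may reveal them at the start. The resulting posterior mean $Y$ has independent centered Gaussian entries, with variances at most $1$ and summing to at most $4nqT/\sigma^2$. Thus $E\exp(\|Y\|_F^2/4)\le\exp(2nqT/\sigma^2)$.

The values and slopes then reveal at most $2T$ coordinates of rows of $W-Y$, in adaptively chosen orthonormal directions. Each is conditionally a centered Gaussian with variance at most $1$, and their squares sum to $\|M-Y\|_F^2$. So in the branch run

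$$E\exp(\|M\|_F^2/8)\le2^T\exp(2nqT/\sigma^2).$$

By Jensen's inequality and the Gaussian moment generating function, conditioning on an event of probability $\alpha$ moves the mean by at most $\sqrt{2\log(1/\alpha)}$. Consequently

$$\exp(\|\hat W\|_F^2/16)\le\alpha^{-1}\exp(\|M\|_F^2/8).$$

On each branch, the law of $\mathcal T$ has density $\alpha$ with respect to the law of the branch run. Summing over the $(q+1)^T$ branches and using Jensen's inequality once more,

$$E\|\hat W\|_F^2\le16T\big(\log(2q+2)+2nq/\sigma^2\big).$$

For small $c$, the right side of (14) is at most $1/4$. ∎

### 5.4 The oracle complexity

We return to general $\mu$ and $\rho$. The *complexity* of a class is the least $T$ for which some randomized method with at most $T$ calls finds a point within $\rho$ of $x^*$ with probability at least $3/4$, for every function and every noise in the class. The preceding results combine into the main theorem.

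**Theorem 5.4** *Let $n$ be sufficiently large, $R\ge400\rho$, $\Gamma\ge n^{22}\mu R$ and $\sigma/\sqrt n\le\tau\le\sigma$. Put $S=\sigma/(\mu\rho)$ and $s=\tau/(\mu\rho)$.*

(a) *With gradient and slope calls, the complexity of the class defined by A2–A5 is*

$$\tilde\Theta\Big(\min\big\{n^2,\ n+n\min\{s,S^{2/3}\}+S^2\big\}\Big).$$

*For $\tau=\sigma$ this is (3). The order is unchanged if function values with arbitrarily small nonzero Gaussian noise are also available.*

(b) *With gradient calls only, and if $\sigma^2\ge\sqrt n\,\tau^2$, the complexity of the class defined by A2–A4 is $\tilde\Theta(n+ns+S^2)$.*

*Proof.* The upper bounds are Theorem 4.4.

For the lower bounds, put $l=100\rho$ and replace an admissible $f$ by $400\mu l^2f(x/l)$. The new function satisfies A3 and A4 and has $\|x^*\|\le R$. Gradients and noise are multiplied by $4\cdot10^4\mu\rho$. A centered Gaussian vector with $j$ independent nonzero coordinates, each of variance at most $\min\{\tau^2,\sigma^2/(4j)\}$, satisfies A2 and A5. Hence Theorem 5.3 applies, and so does Theorem 5.2(b) with

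$$q=\Big\lfloor c\min\big\{s/\log n,\ (S/\log n)^{2/3},\ n\big\}\Big\rfloor$$

whenever $q\ge1$. Together with Theorem 5.2(a), which also covers the case $q=0$, they give the lower bound

$$c\Big(n+\frac{n\min\{s,S^{2/3},n\}}{\log^2n}+\min\Big\{S^2,\frac{n^2}{\log n}\Big\}\Big). \tag{15}$$

This proves (a).

With gradient calls only, the classical bound $cS^2$ holds as well. Indeed, for $f=\mu\|x-x^*\|^2/2$ and the noise of Theorem 5.3, the problem is the estimation of a Gaussian mean; compare [1, 15]. If $s\le S^2/s^2$, then $s\le S^{2/3}$, so the term $ns$ is covered by (15) when $s\le n$ and by $S^2$ when $s>n$. Otherwise $s>S^2/s^2\ge\sqrt n$, so $S^2\ge\sqrt n\,s^2\ge ns$. This proves (b). ∎

The theorem has the following limits.

- The functions (9) are nonconvex, and the Lipschitz constant of their smoothed gradients is not controlled. We do not claim that the exponent $2/3$ is sharp for convex functions, or when that constant is polynomially bounded. In particular, the convex question of [12] is not settled here.
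- With gradient calls only and $\tau=\sigma$, the middle term is $nS^{2/3}$ in our lower bound and $nS$ in our upper bound. We do not know whether slopes are needed to attain the smaller one.
- Algorithm CSA uses known problem constants and exact moments of log-concave densities. Its arithmetic cost is not counted.
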